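# Second-order minimax estimation of large covariance matrices from singular real and complex Wishart matrices under an invariant quadratic loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p\times p$ covariance matrix $\Sigma$ is to be estimated from $n<p$ centered real or complex normal observations under the loss $\mathrm{Tr}(\widehat\Sigma\Sigma^{-1}-I_p)^2$. Konno [2009, J. Multivariate Anal. **100** 2237–2253] improved upon the best multiple of the sample covariance matrix in this problem. We determine how much improvement can be guaranteed when the condition number of $\Sigma$ is at most $\kappa$. If first $p\to\infty$ with $n/p\to c\in(0,1)$, and then $\kappa\to\infty$, the lower and upper limits of the minimax risk divided by $p$ both equal $r(c)-\{\gamma(c)+o(1)\}/(\log\kappa)^2$, with explicit positive constants. The lower bound covers all estimators, including nonsingular ones which use $\kappa$. Both terms are attained by the singular version of Takemura's rotation average, which does not depend on $\kappa$ and is exactly minimax in the unrestricted problem.

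*Mathematics Subject Classification.* Primary: 62H12, Secondary: 62C20, 60B20.

*Key words and phrases.* Singular Wishart distributions, second-order minimaxity, condition number, Stein–Haff identity, Takemura's estimator.

## 1 Introduction

Most decision-theoretic results on a normal covariance matrix state that one estimator dominates another. For $n\ge p$, James and Stein [7] and Olkin and Selliah [14] obtained minimax estimators from the triangular decomposition of the Wishart matrix. Takemura [20] improved on such an estimator by averaging it over rotations; see also Sharma and Krishnamoorthy [16] for dimension two. For $p>n$, Konno [9] derived an unbiased risk estimate under the loss

$$\mathrm{Tr}(\widehat\Sigma\Sigma^{-1}-I_p)^2 \tag{1.1}$$

and used it to show that estimators of the type of Haff [6] dominate the best multiple of the sample covariance matrix. Further dominance results for singular models are in [3, 22].

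Less is known about the limits of such improvements. Takemura and Sheena [21] studied risks as the population eigenvalues disperse in a fixed dimension. Ma and Wu [13] found minimax rates up to constants under unitarily invariant norms. Optimal large-dimensional shrinkage is known for the Frobenius and Stein losses [10, 11], where each estimated eigenvalue can be optimized separately. Under (1.1) the estimated eigenvalues are coupled with each other and, when $p>n$, with the value assigned to the null space of the sample.

In this article we bound the risk of all estimators over the matrices with condition number at most $\kappa$. For $0<c<1$ put $\theta_c=\frac{\sqrt3}{2}\log\frac{1+c}{1-c}$ and

$$r(c)=1-\frac{1+c}{2+\sqrt3\coth\theta_c},\qquad 
\gamma(c)=\frac{4\pi^2(1+c)}{3\sqrt3}\,\frac{\big(\int_0^{\theta_c}\cosh^{2/3}\theta\,d\theta\big)^3}{(\sqrt3\cosh\theta_c+2\sinh\theta_c)^2}. \tag{1.2}$$

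Let first $p\to\infty$ with $n/p\to c$, and then $\kappa\to\infty$. We show that the lower and upper limits of the minimax risk per dimension are

$$r(c)-\frac{\gamma(c)+o(1)}{(\log\kappa)^2}. \tag{1.3}$$

Thus the unrestricted minimax risk is approached as soon as the condition number diverges, however slowly compared with $p$. We also show that Takemura's average attains (1.3), so that knowledge of $\kappa$ is of no help to this order. The expansion is a matrix counterpart of the second-order results of Bickel [2] and Levit [12] for a bounded normal mean. To our knowledge, both (1.3) and this optimality of Takemura's estimator are new.

Section 2 treats the real case. Section 2.1 records the unrestricted minimax risk, Section 2.2 gives the lower bound, Section 2.3 gives estimators which attain it, and Section 2.4 compares them with those of [9]. Section 3 states the complex results, and Section 4 contains the proofs.

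The lower bound uses the identities of [9] to control the Bayes risk on one orbit of the orthogonal group. The upper bound rests on the fact that, in high dimension, Takemura's average smooths the triangular weights by a logistic kernel on the scale of log-eigenvalues.

## 2 Real case

Let $X$ be an $n\times p$ matrix, $n<p$, with independent $N_p(0,\Sigma)$ rows. Write $S=X'X=O_1LO_1'$, where $O_1'O_1=I_n$, $L=\mathbf{Diag}(\ell_1,\dots,\ell_n)$ and $\ell_1>\dots>\ell_n>0$. An estimator is any measurable function of $X$ whose values are symmetric matrices. Its risk under (1.1) is $R(\widehat\Sigma,\Sigma)$. For $1\le\kappa\le\infty$ set

$$\Theta_\kappa=\{\Sigma>0:\ \lambda_{\max}(\Sigma)\le\kappa\,\lambda_{\min}(\Sigma)\},\qquad 
M_{n,p}(\kappa)=\inf_{\widehat\Sigma}\sup_{\Sigma\in\Theta_\kappa}R(\widehat\Sigma,\Sigma).$$

Every limit in $p$ is taken with $n/p\to c\in(0,1)$.

### 2.1 The unrestricted minimax risk

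The best multiple of $S$ is $S/(n+p+1)$, with risk $R^0_{n,p}=p(p+1)/(n+p+1)$; see [9, Proposition 2.1].

Write $S=TT'$, where $T$ is $p\times n$ with $T_{ij}=0$ for $i<j$ and $T_{jj}>0$. Define $\nu\in\mathbb R^n$ and an $n\times n$ matrix $A$ by

$$\nu_j=n+p-2j+1,\qquad A_{jj}=\nu_j(\nu_j+2),\qquad A_{ij}=\min(\nu_i,\nu_j)\quad(i\ne j). \tag{2.1}$$

Put

$$d=A^{-1}\nu,\qquad \widehat\Sigma_{\rm T}(S)=T\,\mathbf{Diag}(d)\,T',\qquad R_{n,p}=p-\nu'A^{-1}\nu .$$

This is the construction of [14], carried over to $p>n$ as in [22]. The weights will be described by the function

$$\delta(v)=\frac{\sqrt{1+c}\,\{\sqrt3\cosh\theta(v)+\sinh\theta(v)\}}{v^{3/2}(\sqrt3\cosh\theta_c+2\sinh\theta_c)},\qquad \theta(v)=\frac{\sqrt3}{2}\log\frac{v}{1-c}. \tag{2.2}$$

**Proposition 2.1.**

(i) *The estimator $\widehat\Sigma_{\rm T}$ has constant risk $R_{n,p}=M_{n,p}(\infty)$.*

(ii) *For all $n<p$, we have $R_{n,p}\ge\{1-(7-4\sqrt3)\,n/p\}\,R^0_{n,p}$.*

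(iii) *As $p\to\infty$, we have $R_{n,p}/p\to r(c)$ and $\max_j|pd_j-\delta(\nu_j/p)|\to0$.*

Part (i) is the classical Hunt–Stein argument [8]. By (ii), no estimator reduces the maximum risk of the best multiple of $S$ by more than $7.18\%$. The constant $7-4\sqrt3$ is sharp, because it is the limit of $1-(1+c)r(c)$ as $c\uparrow1$.

### 2.2 A lower bound under a bounded condition number

**Theorem 2.1.** *For each $c\in(0,1)$, as $\kappa\to\infty$,*

$$\liminf_{p\to\infty}\frac{M_{n,p}(\kappa)}{p}\ \ge\ r(c)-\frac{\gamma(c)+o(1)}{(\log\kappa)^2}.$$

The proof uses one spectrum with unknown eigenvectors. Its $n$ largest log-eigenvalues fill nearly the whole permitted range, with density approximately proportional to $|v\delta'(v)|^{-2/3}$ at the rank $j$ for which $v=\nu_j/p$. The other eigenvalues have a thin lower tail, which prevents an estimator from making effective use of the null space of $S$.

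### 2.3 Estimators which attain the bound

With $dQ$ the Haar probability measure on the orthogonal group, define

$$\widehat\Sigma_{\rm A}=\int Q\,\widehat\Sigma_{\rm T}(Q'SQ)\,Q'\,dQ. \tag{2.3}$$

This estimator has the form $O_1\Phi(L)O_1'$, with $\Phi$ diagonal, considered in [9]. The integral is hard to evaluate, and Perron [15] proposed an approximation to it for $n\ge p$. We use a different one. For $0<j<n$ let $\pi_{ij}=\ell_i/(\ell_i+x_j)$, where $x_j>0$ solves $\sum_i\pi_{ij}=j$. Put $\pi_{i0}=0$, $\pi_{in}=1$ and

$$\widehat\Sigma_{\rm B}=O_1\mathbf{Diag}(\varphi_1,\dots,\varphi_n)O_1',\qquad \varphi_i=\ell_i\sum_{j=1}^nd_j(\pi_{ij}-\pi_{i,j-1}). \tag{2.4}$$

**Theorem 2.2.** *The estimator $\widehat\Sigma_{\rm A}$ is minimax over $\Theta_\infty$ for all $n<p$. For $\widehat\Sigma=\widehat\Sigma_{\rm A}$ or $\widehat\Sigma_{\rm B}$ and each $c\in(0,1)$, as $\kappa\to\infty$,*

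$$\limsup_{p\to\infty}\ \sup_{\Sigma\in\Theta_\kappa}\frac{R(\widehat\Sigma,\Sigma)}{p}\ \le\ r(c)-\frac{\gamma(c)+o(1)}{(\log\kappa)^2}.$$

**Corollary 2.1.** *Let $n/p\to c\in(0,1)$. Then $M_{n,p}(\kappa_p)/M_{n,p}(\infty)\to1$ if and only if $\kappa_p\to\infty$.*

*Proof.* The minimax risk is nondecreasing in $\kappa$. If $\kappa_p\to\infty$, apply Theorem 2.1 with arbitrarily large fixed $\kappa$, together with Proposition 2.1. If a subsequence of $\kappa_p$ is bounded, apply Theorem 2.2 along it with one sufficiently large $\kappa$. □

The second-order term is asserted only for the stated order of limits.

### 2.4 Comparison with estimators of Haff's type

The estimator in [9, Proposition 2.2] is $a(S+tSS^+/\mathrm{Tr}\,S^+)$, where $a=1/(n+p+1)$ and $t>0$ stays bounded when $c<1$. Put $Z=X\Sigma^{-1/2}$. Expanding (1.1) shows that its gain over $aS$ is at most

$$2at\,\mathbb E\big[\mathrm{Tr}(\Sigma^{-1}SS^+)/\mathrm{Tr}\,S^+\big]\le2at\,\mathbb E\,\lambda_{\max}(Z'Z)=O(1),$$

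uniformly in $\Sigma$. By Theorems 2.1 and 2.2, the best gain which can be guaranteed on $\Theta_\kappa$ is of order $p$. Its coefficient is

$$\frac1{1+c}-r(c)+\frac{\gamma(c)+o(1)}{(\log\kappa)^2}.$$

For $c=1/2$, the ratio used in Table 1 of [9], we have $1/(1+c)\approx0.6667$, $r(c)\approx0.6543$ and $\gamma(c)\approx0.573$.

## 3 Complex case

Now let $X$ have the complex normal density proportional to $\exp\{-\mathrm{Tr}(\Sigma^{-1}X^*X)\}$, and put $S=X^*X$. Estimators take Hermitian values, and $R^0_{n,p}=p^2/(n+p)$ by [9, Proposition 3.1]. In the definitions of Section 2, replace transposes by conjugate transposes and the orthogonal group by the unitary group. In (2.1), take $A_{jj}=\nu_j(\nu_j+1)$.

**Proposition 3.1.** *With these definitions, all parts of* Proposition 2.1 *hold in the complex case.*

**Theorem 3.1.** *In the complex case, the conclusions of* Theorems 2.1 *and* 2.2 *hold with the same constants $r(c)$ and $\gamma(c)$.*

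Corollary 2.1 follows in the complex case by the same proof.

## 4 Proofs

We treat both cases together. Put $\alpha=2$ in the real case and $\alpha=1$ in the complex case. In the real case, "unitary" means orthogonal.

### 4.1 Notation and known results

Write $X=Z\Sigma^{1/2}$ and $S=ULU^*$ with $U^*U=I_n$. Set

$$K=\log\kappa,\quad J=[1-c,1+c],\quad v_j=\nu_j/p,\quad t_i=\log(\ell_i/p),$$

$$Y=p^{-1/2}\Sigma^{-1/2}UL^{1/2},\qquad W=Y^*Y.$$

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Since $YY^*=Z^*Z/p$, the extreme eigenvalues of $W$ converge in probability to $(1\pm\sqrt c)^2$, and all moments of $\|W\|$ are bounded [1, 23]. We use the moment bounds without comment to discard events of vanishing probability.

Constants $C$ may depend on $c$ and on the density $f$ fixed in Section 4.3, but not on $K$ or $p$. The symbol $o_P(1)$ refers to $p\to\infty$ with $K$ fixed. If such a term carries indices, the probability that it exceeds a given positive number in modulus tends to zero uniformly in them. Symbols such as $o(K^{-2})$ refer to the subsequent limit $K\to\infty$.

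Suppose that the spectrum of $\Sigma$ lies in $[1,\kappa]$ and that its empirical distribution converges to $H$. With probability tending to one, all $t_i$ lie in an interval $\mathcal T=[-C,K+C]$. By [17, 18], the measure with mass $1/p$ at each $t_i$ converges weakly in probability to $\rho(t)\,dt$, where $\rho$ is continuous and has integral $c$. Moreover, $g(z)=\int z(z-e^s)^{-1}\rho(s)\,ds$ satisfies

$$g(z)=c-1+\int\frac{dH(\lambda)}{1-\lambda g(z)/z},\qquad \mathrm{Im}\,\frac z{g(z)}>0\qquad(\mathrm{Im}\,z>0), \tag{4.1}$$

and extends continuously to $z>0$, with $\mathrm{Im}\,g(e^t)=-\pi\rho(t)$. We put

$$v(t)=1-c+2\int_{-\infty}^t\rho(s)\,ds,$$

so that $\max_i|v_i-v(t_i)|\to0$ in probability.

For $\psi\in C_c^1(\mathbb R)$, write $\psi_i=\psi(t_i)$ and $\psi[t,s]=\{e^t\psi(t)-e^s\psi(s)\}/(e^t-e^s)$. In this notation, Theorems 2.2, 2.3, 3.2 and 3.3 of [9] give

$$\mathbb E\sum_iW_{ii}\psi_i=\frac1p\,\mathbb E\sum_i\Big\{(p-n+1)\psi_i+\alpha\psi'(t_i)+\sum_{k\ne i}\psi[t_i,t_k]\Big\}, \tag{4.2}$$

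$$\mathbb E\sum_{i,k}|W_{ik}|^2\psi_i\psi_k=\frac1p\,\mathbb E\sum_iW_{ii}\psi_i\Big\{(p-n+1+\alpha)\psi_i+2\alpha\psi'(t_i)+2\sum_{k\ne i}\psi[t_i,t_k]\Big\}. \tag{4.3}$$

Their integrability conditions hold because $\psi$ has compact support.

Finally, $u(v)=v^2\delta(v)$ satisfies $u''=\delta/2$, $u'(1+c)=1$ and $u(1-c)=(1-c)u'(1-c)$. Integrating twice gives

$$v^2\delta(v)+\frac12\int_J\min(v,y)\,\delta(y)\,dy=v\qquad(v\in J). \tag{4.4}$$

On $J$ we have $\delta>0$ and

$$m(v):=-v\delta'(v)=\frac{\sqrt{3(1+c)}\,\cosh\theta(v)}{v^{3/2}(\sqrt3\cosh\theta_c+2\sinh\theta_c)}>0 .$$

The constants (1.2) can therefore be written as

$$r(c)=1-\frac12\int_Jv\delta(v)\,dv,\qquad \gamma(c)=\frac{\pi^2}{6}m_0^3,\qquad m_0=\int_Jm(v)^{2/3}dv. \tag{4.5}$$

### 4.2 Proof of Propositions 2.1 and 3.1

(i) Let $\Sigma=\Gamma\Gamma^*$ be the Cholesky decomposition. By Bartlett's decomposition (see [19] for the singular real case), $T_0=\Gamma^{-1}T$ has independent entries. Those below the diagonal are standard normal, and $(T_0)_{jj}$ is distributed as the length of a standard normal vector of dimension $n-j+1$. Hence $B=T_0^*T_0=T^*\Sigma^{-1}T$ satisfies $\mathbb EB_{jj}=\nu_j$ and $\mathbb E|B_{ij}|^2=A_{ij}$. The risk of $T\,\mathbf{Diag}(x)T^*$ is thus $p-2\nu'x+x'Ax$, whose minimum is $R_{n,p}$.

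By sufficiency and convexity we may restrict attention to functions of $S$. Suppose that the set $\mathcal C$ of such estimators with maximum risk at most a finite number $R$ is nonempty. The laws $P_\Sigma$ of $S$ are equivalent, and $\mathcal C$ is convex, bounded and closed in each $L^2(P_\Sigma)$, hence weakly compact. These compact topologies coincide on $\mathcal C$, since each refines the Hausdorff topology defined by bounded test functions with compact support.

The solvable group of invertible lower triangular matrices therefore acts on $\mathcal C$ by continuous affine maps. The Markov–Kakutani theorem, applied along the derived series, gives a fixed point $\widehat\Sigma$. Put $E_0=\mathbf{Diag}(I_n,0)$. By Bartlett's decomposition and Fubini's theorem, $\Gamma^{-1}\widehat\Sigma(\Gamma E_0\Gamma^*)\Gamma^{*-1}$ is constant for almost all $\Gamma$ in the group. The constant is invariant under all diagonal matrices which fix $E_0$, so it equals $\mathbf{Diag}(x,0)$ for some $x\in\mathbb R^n$. Hence $R\ge R_{n,p}$.

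(ii) Put $G_{n,p}=p-R_{n,p}$, $N=n+p+\alpha-1$ and $\beta=8-4\sqrt3$, so that $\beta^2=16(\beta-1)$. We prove $G_{n,p}\le\beta np/N$ by induction, starting from $G_{0,p}=0$. Separating the first weight gives

$$G_{n,p}=\max_x\{2x\nu_1-x^2\nu_1N+(1-x)^2G_{n-1,p-1}\}.$$

Let $y=(n-1)(p-1)/\{(N-2)\nu_1\}$. The induction hypothesis yields

$$G_{n,p}\le\beta\nu_1y+\frac{\nu_1(1-\beta y)^2}{N-\beta y},\qquad\text{while}\qquad \frac{np}N=\nu_1y+\frac{\nu_1(1-2y)}N .$$

The desired bound thus follows from $y^2+y(1-2y)/N\le1/16$. This holds because $0\le y\le(\nu_1-1)/(4\nu_1)$, $y(1-2y)\le1/8$ and $N\ge\nu_1+1$. Since $R^0_{n,p}=p-np/N\ge p^2/N$, part (ii) follows.

(iii) Put $\hat d_j=\delta(v_j)/p$. By (4.4), the entries of $A(\hat d-d)$ are uniformly $o(p)$. Since $A\ge(p-n)^2I_n$, the Euclidean norm of $\hat d-d$ is $o(p^{-1/2})$. Substituting this into the off-diagonal terms of each row gives $\max_j|\hat d_j-d_j|=o(1/p)$. The limit of $R_{n,p}/p$ now follows from (4.5). □

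### 4.3 Proof of Theorem 2.1 and its complex version

Fix a probability density $f$ which is Lipschitz on $\mathbb R$, positive exactly on $(0,1)$, and proportional to $x^2$ on a right neighborhood of $0$. Let $F$ be its distribution function, and put

$$x_*=F^{-1}(1-c),\qquad f_*=f\,1_{(x_*,1)},\qquad v_*(x)=1-c+2\int_{-\infty}^xf_*.$$

Let $\Sigma_p\in\Theta_\kappa$ have eigenvalues $\exp\{KF^{-1}(i/p)\}$, $1\le i\le p$. We need three lemmas. The first describes the limiting sample spectrum.

**Lemma 4.1.** *For large $K$ we have $|g|\le1$ and $\rho\le C/K$. As $K\to\infty$, the function $f_K(x)=K\rho(Kx)$ converges to $f_*$ in $L^q(\mathbb R)$ for each $1\le q<\infty$.*

*Proof.* Write $z/g=e^{s_0+iy}$ with $0<y<\pi$. For $\lambda=e^{s_0-u}$, the integrand in (4.1) is

$$\frac1{1-e^{-u-iy}}=\frac12+\frac{\sinh u-i\sin y}{2(\cosh u-\cos y)}.$$

Its real part differs from $1_{\{u>0\}}$ by an odd function bounded by $1/(e^{|u|}-1)$. Its imaginary part is bounded in modulus by $1/\sinh|u|$ and has integral $-(\pi-y)$. The density $K^{-1}f(s/K)$ of $\log\lambda$ has Lipschitz constant $O(K^{-2})$. Hence, uniformly in $z$,

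$$g=c-1+F(s_0/K)-i(\pi-y)K^{-1}f(s_0/K)+O(K^{-2}). \tag{4.6}$$

This proves the two bounds.

Fix $x\in(x_*,1)$ and let $z\to e^{Kx}$. Since $|g|\le1$, we have $s_0\ge\log|z|$. By (4.6), $\mathrm{Re}\,g$ is then bounded below by a positive number independent of large $K$. It follows that $s_0=Kx+O(1)$ and $y=O(1/K)$, so $f_K(x)\to f(x)$. Since $\int f_K=c=\int f_*$, Scheffé's argument gives convergence in $L^1$. Boundedness gives convergence in $L^q$. □

Let $\mathcal H$ be principal-value convolution with

$$b(u)=\frac{\mathrm{sgn}\,u}{e^{|u|}-1}.$$

Its Fourier multiplier is $-i(\pi\coth\pi\omega-1/\omega)$, which is bounded, continuous and zero at the origin. Thus $\mathcal H$ is bounded and antisymmetric on $L^2(\mathbb R)$. As for the Hilbert transform, its symmetric truncations converge strongly.

The function $w(t)=1-c+2\,\mathrm{Re}\,g(e^t)$ is bounded and continuous, and $w=v+2\mathcal H\rho$ almost everywhere. Define

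$$a(t,s)=\frac{e^tw(s)-e^sw(t)}{e^t-e^s}=w(t\wedge s)-\{w(t)-w(s)\}\,b(t-s),$$

$$(\mathcal A\phi)(t)=w(t)^2\phi(t)+\mathrm{p.v.}\!\int a(t,s)\phi(s)\rho(s)\,ds .$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\rho$ for the inner product and norm of $L^2(\rho\,dt)$. From now on, $\phi\in C^1_c(\mathbb R)$ equals $\delta(v(t))$ on $\mathcal T$ and satisfies $0\le\phi\le\max_J\delta$.

**Lemma 4.2.** *For each sufficiently large $K$,*

$$\liminf_{p\to\infty}\frac{M_{n,p}(\kappa)}p\ \ge\ 1-2\langle w,\phi\rangle+\langle\phi,\mathcal A\phi\rangle-C\|\mathcal A\phi-w\|_\rho^2-CK^{-3}.$$

*Proof.* *Step 1: reduction to a residual.* Averaging an estimator based on $S$ over the unitary group does not increase its maximum risk on $\Theta_\kappa$. The averaged estimator commutes with the stabilizer of $S$, so it can be written as

$$\widehat\Sigma=p^{-1}U\,\mathbf{Diag}\big(\ell_i(\phi_i+y_i)\big)\,U^*+y_0I_p,$$

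where $y_0,\dots,y_n$ are real functions of $L$. We bound its risk at $\Sigma=\Sigma_p$. The loss is $\|N_0+N_1\|_F^2$, where

$$N_0=Y\mathbf{Diag}(\phi_i)Y^*-I_p,\qquad N_1=Y\mathbf{Diag}(y_i)Y^*+y_0\Sigma^{-1}.$$

Put $w_i=\mathbb E[W_{ii}\mid L]$, $a_{ik}=\mathbb E[|W_{ik}|^2\mid L]$ and

$$q_i=\sum_ka_{ik}\phi_k-w_i\quad(1\le i\le n),\qquad q_0=\mathbb E[\mathrm{Tr}(N_0\Sigma^{-1})\mid L].$$

Then $\mathbb E[\mathrm{Tr}\,N_0N_1\mid L]=\sum_{i=0}^ny_iq_i$, and $\mathbb Eq_0^2\le C(\mathrm{Tr}\,\Sigma^{-1})^2$.

Let $P$ be the projection onto the kernel of $Z$. This subspace is uniformly distributed, so $\|P\Sigma^{-1}\|_F^2/\mathrm{Tr}\,\Sigma^{-2}\to1-c$ in probability. Also $PY=0$. We have

$$\|N_1\|_F\ge|y_0|\,\|P\Sigma^{-1}\|_F,\qquad 
\|N_1\|_F\ge\lambda_{\min}(W)\Big(\sum_{i\ge1}y_i^2\Big)^{1/2}-|y_0|\,\|\Sigma^{-1}\|_F .$$

Hence, on an event $\mathcal E$ which does not depend on the estimator and has probability tending to one,

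$$\|N_1\|_F^2\ge C^{-1}\Big(\sum_{i\ge1}y_i^2+y_0^2\,\mathrm{Tr}\,\Sigma^{-2}\Big).$$

When $\mathbb P(\mathcal E\mid L)\ge1/2$, take conditional expectations and complete the squares in $y_0,\dots,y_n$. On the remaining event, whose probability vanishes, bound the loss below by zero. This gives

$$M_{n,p}(\kappa)\ge\mathbb E\|N_0\|_F^2-C\,\mathbb E\sum_{i\ge1}q_i^2-C\frac{(\mathrm{Tr}\,\Sigma^{-1})^2}{\mathrm{Tr}\,\Sigma^{-2}}-o(p). \tag{4.7}$$

The last fraction, divided by $p$, tends to $(\int e^{-Kx}f)^2/\int e^{-2Kx}f$. This is $O(K^{-3})$ by the behavior of $f$ at zero.

*Step 2: the limit of the first term.* For $\psi\in C_c^1$, the sum $\sum_iW_{ii}\psi_i$ is the trace of $\Sigma^{-1}$ times a Lipschitz spectral function of $S/p$. For fixed $K$ its gradient in $Z$ has norm $O(\|Z\|/\sqrt p)$. Its variance is therefore bounded, by the Gaussian Poincaré inequality. Together with (4.2), this shows that

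$$\frac1p\sum_iW_{ii}\psi_i\ \longrightarrow\ (1-c)\int\psi\rho+\iint\psi[t,s]\rho(t)\rho(s)\,dt\,ds=\langle w,\psi\rangle \tag{4.8}$$

in mean. This limit is due to Ledoit and Péché [10]. By uniform approximation, convergence to $\langle w,\psi\rangle$ holds for all continuous $\psi$ with compact support.

Apply it on the right of (4.3), and symmetrize the principal value in $t$ and $s$. We get

$$\frac1p\,\mathbb E\sum_{i,k}a_{ik}\phi_i\phi_k\ \longrightarrow\ \Big\langle w\phi,\ (1-c)\phi+2\!\int\phi[\cdot,s]\rho(s)\,ds\Big\rangle=\langle\phi,\mathcal A\phi\rangle. \tag{4.9}$$

Thus $p^{-1}\mathbb E\|N_0\|_F^2\to1-2\langle w,\phi\rangle+\langle\phi,\mathcal A\phi\rangle$.

*Step 3: strong convergence of the $w_i$.* Give the columns of $U$ independent uniform signs or phases, and put $\Omega=U^*\Sigma^{-1}U$. Given $L$, the density of $U$ with respect to the invariant measure is proportional to $\exp(-\sum_i\ell_i\Omega_{ii}/\alpha)$.

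We use an integration by parts familiar from spherical integrals. Under a real rotation of columns $i$ and $k$, the derivatives of $\Omega_{ii}$, $\Omega_{kk}$ and $\mathrm{Re}\,\Omega_{ik}$ are $2\mathrm{Re}\,\Omega_{ik}$, $-2\mathrm{Re}\,\Omega_{ik}$ and $\Omega_{kk}-\Omega_{ii}$. Therefore

$$\mathbb E[\Omega_{kk}-\Omega_{ii}\mid L]=\frac2\alpha(\ell_i-\ell_k)\,\mathbb E[(\mathrm{Re}\,\Omega_{ik})^2\mid L]=(\ell_i-\ell_k)\,\mathbb E[|\Omega_{ik}|^2\mid L],$$

where phase invariance is used in the complex case. Equivalently,

$$a_{ik}=\frac1p\,\frac{e^{t_i}w_k-e^{t_k}w_i}{e^{t_i}-e^{t_k}}\qquad(i\ne k). \tag{4.10}$$

Since $a_{ik}\ge0$, the sequence $e^{-t_i}w_i$ is monotone.

Consider a short interval inside $\{\rho>0\}$. For $t_i$ in this interval, $e^{-t_i}w_i$ lies between weighted averages of $e^{-t_k}w_k$ over two short adjacent intervals, one on each side. By (4.8), conditioned on $L$, these averages converge to the corresponding averages of the continuous function $e^{-t}w(t)$. Hence $w_i-w(t_i)\to0$ in probability, uniformly over the $t_i$ in any compact subset of $\{\rho>0\}$. The other indices form an arbitrarily small fraction, and $0\le w_i\le\mathbb E[\|W\|\mid L]$. Consequently

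$$\frac1p\,\mathbb E\sum_i|w_i-w(t_i)|\to0. \tag{4.11}$$

*Step 4: the residual.* Define $\mathcal A_\epsilon$ by multiplying $a(t,s)$ by the cutoff $\min\{1,(|t-s|/\epsilon-1)_+\}$. Then $\mathcal A_\epsilon\phi$ is bounded and continuous, and it converges to $\mathcal A\phi$ in $L^2(\rho\,dt)$ as $\epsilon\to0$.

We have $a_{ii}\ge w_i^2$, $a_{ik}\ge0$ and $\phi\ge0$. Inserting the cutoff and using (4.10) and (4.11), we obtain

$$\frac1p\,\mathbb E\sum_i\Big(\mathcal A_\epsilon\phi(t_i)-\sum_ka_{ik}\phi_k\Big)_+\to0 .$$

Now (4.9) controls the differences of the other sign:

$$\limsup_{p\to\infty}\frac1p\,\mathbb E\sum_i\phi_i\Big|\sum_ka_{ik}\phi_k-\mathcal A_\epsilon\phi(t_i)\Big|\le\langle\phi,\mathcal A\phi-\mathcal A_\epsilon\phi\rangle. \tag{4.12}$$

The function $\phi$ is bounded below by a positive constant on $\mathcal T$. Also $|q_i|\le C\,\mathbb E[1+\|W\|^2\mid L]$, and the right side converges to a constant in mean square. So, for a suitable $C$, we may replace $q_i^2$ by $\min(q_i^2,C)$, which is a Lipschitz function of $q_i$. Using (4.11) and (4.12) and letting $\epsilon\to0$, we find

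$$\limsup_{p\to\infty}\frac1p\,\mathbb E\sum_{i\ge1}q_i^2\le\|\mathcal A\phi-w\|_\rho^2 .$$

Substitution in (4.7) proves the lemma. □

**Lemma 4.3.** *As $K\to\infty$, we have $\|\mathcal A\phi-w\|_\rho=o(K^{-1})$ and*

$$1-2\langle w,\phi\rangle+\langle\phi,\mathcal A\phi\rangle=r(c)-\frac{4\pi^2}{3K^2}\int m(v_*(x))^2f_*(x)^3\,dx+o(K^{-2}). \tag{4.13}$$

*Proof.* Put $h=w-v=2\mathcal H\rho$, so that $|h|\le C$. By Lemma 4.1, the functions $K\rho(Kx)$ and $K(\phi\rho)(Kx)$ converge in $L^2(dx)$. The multiplier of $\mathcal H$ at $\omega/K$ tends boundedly to zero. Plancherel's theorem shows that $h$ and $\mathcal H(\phi\rho)$ have norm $o(K^{-1/2})$ in $L^2(dt)$. Since $\rho\le C/K$,

$$\|h\|_\rho+\|\mathcal H(\phi\rho)\|_\rho=o(K^{-1}),\qquad\|\mathcal H(h\phi\rho)\|_\rho=o(K^{-2}). \tag{4.14}$$

Equation (4.4) says that $v^2\phi+\int v(t\wedge s)\phi(s)\rho(s)\,ds=v$ on $\mathcal T$. Hence, on $\mathcal T$,

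$$\begin{aligned}\mathcal A\phi-w={}&h(2v\phi-1)+\int h(t\wedge s)\phi(s)\rho(s)\,ds-\int\{v(t)-v(s)\}b(t-s)\phi(s)\rho(s)\,ds\\&+h^2\phi-h\,\mathcal H(\phi\rho)+\mathcal H(h\phi\rho).\end{aligned} \tag{4.15}$$

The second term is bounded by $C|h(t)|+C\|h\|_\rho$. The third is $O(K^{-2})$, because $v'=2\rho\le C/K$. The first assertion now follows from (4.14).

The left side of (4.13) equals $r(c)-\langle h,\phi\rangle+\langle\phi,\mathcal A\phi-w\rangle$. By (4.14), the second line of (4.15) contributes $o(K^{-2})$. The terms linear in $h$ add up to $-\langle h,\Psi(v)\rangle$, where

$$\Psi(v)=2\delta(v)\Big\{1-v\delta(v)-\frac12\int_v^{1+c}\delta\Big\}=2v\delta^2+2v^2\delta\delta' .$$

The last equality is obtained by differentiating (4.4). Using $h=2\mathcal H\rho$ and the oddness of $b$, we see that the left side of (4.13) is

$$r(c)-\iint b(t-s)\Big[\Psi(v(t))-\Psi(v(s))+\{v(t)-v(s)\}\phi(t)\phi(s)\Big]\rho(t)\rho(s)\,dt\,ds+o(K^{-2}).$$

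Substitute $t=Kx$ and $s=Kx-u$. For fixed $u\neq0$, the functions

$$f_K(x),\qquad f_K(x-u/K),\qquad K\{v(Kx)-v(Kx-u)\}/(2u)$$

are uniformly bounded and converge to $f_*$ in $L^3(dx)$. Also $v(Kx)\to v_*(x)$ uniformly, and $\int ub(u)\,du=\pi^2/3$. By dominated convergence in $u$, $K^2$ times the double integral tends to

$$\frac{2\pi^2}3\int(\Psi'+\delta^2)(v_*(x))\,f_*(x)^3\,dx .$$

Finally, $(v^2\delta)''=\delta/2$ means $v^2\delta''+4v\delta'=-3\delta/2$. Therefore

$$\Psi'+\delta^2=3\delta^2+2\delta(v^2\delta''+4v\delta')+2v^2\delta'^2=2m^2,$$

which proves (4.13). □

*Proof of Theorem 2.1 and its complex version.* By Lemmas 4.2 and 4.3, it remains to choose $f$. Define $v_\circ:[0,1]\to J$ by $\int_{1-c}^{v_\circ(x)}m^{2/3}=m_0x$, and put $f_\circ=v_\circ'/2$. Then $f_\circ$ is smooth and positive on $[0,1]$, it has integral $c$, and

$$\frac{4\pi^2}3\int_0^1m(v_\circ)^2f_\circ^3\,dx=\frac{\pi^2}6m_0^3=\gamma(c).$$

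There are densities $f$ of the required kind for which $f_*$ is arbitrarily close to $f_\circ$ in $L^3$. To obtain one, place mass $1-c$ on a short interval $[0,x_*]$. On $[x_*,1]$ use $f_\circ$, tapered to zero near $1$ and rescaled to have mass $c$. Let $K\to\infty$ for each such $f$, and then let $f_*\to f_\circ$. □

### 4.4 Proof of Theorem 2.2 and its complex version

Let $G$ be an $n\times n$ standard normal matrix independent of $X$. Let $V$ be the unitary matrix obtained by Gram–Schmidt orthogonalization of the columns of $L^{1/2}G$, and let $\Pi_j$ be the projection onto the span of its first $j$ columns.

We need the following concentration property. Closely related approximations to the expectation of $\Pi_j$ were obtained by Dereziński, Liang, Liao and Mahoney [4].

**Lemma 4.4.** *As $n\to\infty$, uniformly over $L$ with $\ell_1/\ell_n$ bounded by a fixed number,*

$$\max_{i,j}\mathbb E\big[\,|(\Pi_j)_{ii}-\pi_{ij}|\ \big|\ L\big]\to0 .$$

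*Proof.* Rescale so that $\ell_n=1$. First let $\epsilon n\le j\le(1-\epsilon)n$. Let $g_i^*$ be the first $j$ entries of row $i$ of $G$, and put $N=\sum_k\ell_kg_kg_k^*$ and $N_i=N-\ell_ig_ig_i^*$. Then

$$(\Pi_j)_{ii}=\frac{\ell_i\,g_i^*N_i^{-1}g_i}{1+\ell_i\,g_i^*N_i^{-1}g_i}.$$

With probability tending to one, the eigenvalues of $N$ and $N_i$ lie between two positive multiples of $n$. In that case $g_i^*N_i^{-1}g_i$ has conditional variance $O(1/n)$ given $N_i$. Its conditional mean $\mathrm{Tr}\,N_i^{-1}$ differs from $\mathrm{Tr}\,N^{-1}$ by $O(1/n)$, by interlacing.

Thus $(\Pi_j)_{ii}=\ell_i/(\ell_i+x)+o_P(1)$, where $x=1/\mathrm{Tr}\,N^{-1}$ is bounded away from zero and infinity. Summing over $i$ and using $\mathrm{Tr}\,\Pi_j=j$ gives $x=x_j+o_P(1)$.

The remaining $j$ are handled by monotonicity in $j$ and by letting $\epsilon\to0$, since $\pi_{ij}\le\ell_1j/n$ and $1-\pi_{ij}\le\ell_1(1-j/n)$. □

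*Proof of Theorem 2.2 and its complex version.*

*Step 1: the gain from averaging.* If $Q^*SQ=TT^*$, then $QT=UL^{1/2}V$, where $V$ is obtained by orthogonalizing the first $n$ columns of $L^{1/2}U^*Q$. Generate the Haar matrix $Q$ by orthogonalizing a standard normal matrix. Then $V$ has the representation given above. By Section 4.2, $pV^*WV$ has the law of $B=T_0^*T_0$.

Put $D=p\,\mathbf{Diag}(d)$, $\bar D=\mathbb E[VDV^*\mid L]$ and $\Delta=VDV^*-\bar D$. Given $X$, the law of $V$ is unchanged when its rows are multiplied by signs or phases. Hence $\bar D$ is diagonal, and $\widehat\Sigma_{\rm A}=p^{-1}UL\bar DU^*$. Each integrand in (2.3) has risk $R_{n,p}$, so

$$R(\widehat\Sigma_{\rm A},\Sigma)=R_{n,p}-\mathbb E\,\mathrm{Tr}(W\Delta)^2. \tag{4.16}$$

This proves that $\widehat\Sigma_{\rm A}$ is minimax.

By part (iii) of the propositions, replacing $D$ by $\mathbf{Diag}(\delta(v_j))$ changes (4.16) by $o(p)$. We make this replacement. Lemma 4.4 and summation by parts show that the bounded variables $\bar D_{ii}$ and $p\varphi_i/\ell_i$ differ by $o_P(1)$. So the risks of $\widehat\Sigma_{\rm A}$ and $\widehat\Sigma_{\rm B}$ differ by $o(p)$, uniformly on $\Theta_\kappa$.

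Take any sequence $\Sigma_p\in\Theta_\kappa$. By scale invariance its spectrum may be assumed to lie in $[1,\kappa]$. Pass to a subsequence along which the spectral distribution converges and $p^{-1}\mathbb E\,\mathrm{Tr}(W\Delta)^2$ has a limit $\mathcal G$. It suffices to show

$$\mathcal G\ge\{\gamma(c)-o(1)\}K^{-2}, \tag{4.17}$$

with an error independent of the sequence. We may assume that $\mathcal G\le\gamma(c)K^{-2}$.

Split $\Delta$ into its diagonal and off-diagonal parts, and average $\mathrm{Tr}(W\Delta)^2$ over the signs or phases of the rows of $V$. The cross term vanishes, and the diagonal part gives a nonnegative term. The off-diagonal part gives $\sum_{i\ne k}W_{ii}W_{kk}|\Delta_{ik}|^2$, plus $\sum_{i\ne k}W_{ik}^2\Delta_{ik}^2\ge0$ in the real case. Therefore

$$\mathbb E\,\mathrm{Tr}(W\Delta)^2\ge\mathbb E\sum_{i\ne k}W_{ii}W_{kk}|\Delta_{ik}|^2. \tag{4.18}$$

*Step 2: logistic smoothing.* Let $\xi$ have the logistic distribution function $1/(1+e^{-x})$, and put $\tilde v(t)=\mathbb E\,v(t+\xi)$. With $\tau_j=\log(x_j/p)$, we have $\pi_{ij}=\mathbb P_\xi(t_i+\xi>\tau_j)$. The equation $\sum_i\pi_{ij}=j$ gives $\max_j|\tilde v(\tau_j)-v_j|\to0$ in probability. By Lemma 4.4 and summation by parts, every $\psi$ of class $C^1$ near $J$ satisfies

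$$\sum_j|V_{ij}|^2\psi(v_j)=\mathbb E_\xi\,\psi(\tilde v(t_i+\xi))+o_P(1). \tag{4.19}$$

Taking $\psi=\delta$ and $\psi=\delta^2$ gives

$$\Delta_{ii}=o_P(1),\qquad\sum_k|\Delta_{ik}|^2=\mathcal V(t_i)+o_P(1),\qquad\mathcal V(t):=\mathrm{Var}\,\delta(\tilde v(t+\xi)). \tag{4.20}$$

Since $W_{ii}\ge\lambda_{\min}(W)$, it follows from (4.18) that

$$\lim_{p\to\infty}p^{-1}\mathbb E\|\Delta\|_F^2=\int\mathcal V\rho\le CK^{-2}. \tag{4.21}$$

Let $\zeta$ be independent of $\xi$, with density $(3/\pi^2)\,\mathbb E[\xi1_{\{\xi>x\}}]$. This is the zero-bias transform [5] of $\xi$. For smooth $\psi$ with bounded derivative, $\mathrm{Cov}(\psi(\xi),\xi)=(\pi^2/3)\,\mathbb E\psi'(\zeta)$. Since $\mathrm{Var}\,\xi=\pi^2/3$ and $\delta'<0$, the Cauchy–Schwarz inequality gives

$$\mathcal V(t)\ge\frac{\pi^2}3\Big(\mathbb E\big[\,|\delta'(\tilde v(t+\zeta))|\,\tilde v'(t+\zeta)\big]\Big)^2. \tag{4.22}$$

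Let $\chi$ be the density of $\xi+\zeta$, so that $\mathbb E\,\tilde v'(t+\zeta)=2(\chi*\rho)(t)$. The function $\chi$ is even, positive and continuous, and it decays exponentially. It is also positive definite. Indeed, the characteristic function of $\xi$ is $k(\omega)=\pi\omega/\sinh\pi\omega>0$, and that of $\zeta$ is $-3k'(\omega)/(\pi^2\omega)>0$.

If a unit interval has $\rho$-mass $y$, then $\mathcal V\ge y^2/C$ on it by (4.22). So $y^3\le CK^{-2}$ by (4.21). With $\eta=K^{-2/3}$, it follows that, for all $t$ and $x$,

$$\int_t^{t+1}\rho\le C\eta,\qquad\tilde v'\le C\eta,\qquad|v(t+x)-v(t)|+|\tilde v(t+x)-v(t)|\le C\eta(1+|x|). \tag{4.23}$$

*Step 3: replacement of $W_{ii}$ by $v_i$.* Let $\mathcal I=\{j:|v_j-v_i|\le\eta^{1/2}\}$. By (4.19) and (4.23),

$$\sum_{j\notin\mathcal I}|V_{ij}|^2\le\eta^{-1}\sum_j|V_{ij}|^2(v_j-v_i)^2\le C\eta+o_P(1).$$

Consider the columns of $T_0$ indexed by $\mathcal I$. Their nonzero part consists of a square triangular block above a standard normal block with $p-i+O(|\mathcal I|)$ rows. The squared diagonal entries of the triangular block are all $n-i+O(|\mathcal I|)+o_P(p)$.

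With probability tending to one, the strictly triangular part has norm $O(|\mathcal I|^{1/2})$, and the Gram matrix of the normal block is within $O((p|\mathcal I|)^{1/2})$ of $(p-i)I$; see [23, Theorems 4.4.5 and 4.6.1]. Hence the $\mathcal I\times\mathcal I$ block of $V^*WV$ is within $C\eta^{1/4}+o_P(1)$ of $v_iI$ in operator norm.

Since $W_{ii}$ is the quadratic form of $V^*WV$ at row $i$ of $V$, these two estimates give

$$|W_{ii}-v_i|\le C\eta^{1/4}+o_P(1).$$

As $\|\Delta\|\le C$, relations (4.18), (4.20) and (4.21) now yield

$$\mathcal G\ge\limsup_{p\to\infty}\frac1p\,\mathbb E\sum_{i,k}v_iv_k|\Delta_{ik}|^2-C\eta^{1/4}K^{-2}. \tag{4.24}$$

*Step 4: replacement of $v_k$ by $v_i$.* Call a pair $(i,k)$ distant if $|t_i-t_k|>6\log K$. For such a pair and any $j$, one of $t_i,t_k$ is further than $3\log K$ from $\tau_j$. Since $\sum_{k\ne i}|(\Pi_j)_{ik}|^2=(\Pi_j)_{ii}\{1-(\Pi_j)_{ii}\}$, Lemma 4.4 gives

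$$\mathbb E\sum_{\text{distant}}|(\Pi_j)_{ik}|^2\le2pK^{-3}+o(p),$$

uniformly in $j$. Off the diagonal, $\Delta$ agrees with $\sum_{j<n}\{\delta(v_j)-\delta(v_{j+1})\}\Pi_j$, whose coefficients have bounded absolute sum. So the same bound holds for $\Delta$, up to a constant factor.

For the other pairs, $|v_i-v_k|\le C\eta\log K+o_P(1)$ by (4.23). Together with (4.21), this shows that

$$\limsup_{p\to\infty}\frac1p\,\mathbb E\sum_{i,k}(v_i-v_k)^2|\Delta_{ik}|^2=o(K^{-2}).$$

Using $2v_iv_k=v_i^2+v_k^2-(v_i-v_k)^2$ and (4.20) in (4.24), we obtain

$$\mathcal G\ge\int v^2\,\mathcal V\rho-o(K^{-2}). \tag{4.25}$$

*Step 5: a bound valid for every spectrum.* Put $\bar\rho(t)=m(v(t))^{2/3}\rho(t)$. Its integral is $m_0/2$, whatever $\rho$ may be. By (4.23) and the exponential tails of $\zeta$ and $\chi$,

$$\mathbb E\big[\,|\delta'(\tilde v(t+\zeta))|\,\tilde v'(t+\zeta)\big]=2|\delta'(v(t))|\,(\chi*\rho)(t)+O(\eta^2),$$

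$$m(v(t))^{2/3}(\chi*\rho)(t)=(\chi*\bar\rho)(t)+O(\eta^2).$$

Here $\eta^2=o(K^{-1})$. From (4.22), the triangle inequality and the Cauchy–Schwarz inequality,

$$\begin{aligned}\Big(\int v^2\,\mathcal V\rho\Big)^{1/2}&\ge\frac{2\pi}{\sqrt3}\Big(\int(\chi*\bar\rho)^2\bar\rho\Big)^{1/2}-o(K^{-1})\\&\ge\frac{2\pi}{\sqrt3}\Big(\frac{m_0}2\Big)^{-1/2}\int(\chi*\bar\rho)\,\bar\rho-o(K^{-1}).\end{aligned} \tag{4.26}$$

Let $\iota$ be the indicator of $\mathcal T$ enlarged by $\sqrt K$ on each side. Then $\chi*\iota\to1$ uniformly on $\mathcal T$, and $\int(\chi*\iota)\iota\le K\{1+o(1)\}$. Since $\chi$ is positive definite,

$$\int(\chi*\bar\rho)\,\bar\rho\ \ge\ \frac{\big(\int(\chi*\iota)\,\bar\rho\big)^2}{\int(\chi*\iota)\,\iota}\ \ge\ \frac{(m_0/2)^2-o(1)}K .$$

Combining this with (4.25) and (4.26) gives

$$K^2\mathcal G\ge\frac{4\pi^2}3\Big(\frac{m_0}2\Big)^3-o(1)=\gamma(c)-o(1).$$

All error bounds depend only on $c$ and $K$. This proves (4.17), and hence Theorem 2.2. Together with Section 4.3, it also proves Theorem 3.1. □

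## References

[1] Bai, Z. D. and Silverstein, J. W. (2010). Spectral Analysis of Large Dimensional Random Matrices, 2nd ed. Springer, New York.

[2] Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. Ann. Statist. **9** 1301–1309.

[3] Chételat, D. and Wells, M. T. (2016). Improved second order estimation in the singular multivariate normal model. J. Multivariate Anal. **147** 1–19.

[4] Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. W. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. Adv. Neural Inf. Process. Syst. **33**.

[5] Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. Ann. Appl. Probab. **7** 935–952.

[6] Haff, L. R. (1980). Empirical Bayes estimation of the multivariate normal covariance matrix. Ann. Statist. **8** 586–597.

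[7] James, W. and Stein, C. (1961). Estimation with quadratic loss. Proc. Fourth Berkeley Symp. Math. Statist. Prob. **1** 361–379.

[8] Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. Ann. Math. Statist. **28** 573–601.

[9] Konno, Y. (2009). Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss. J. Multivariate Anal. **100** 2237–2253. Results are numbered as in the manuscript of March 30, 2009.

[10] Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. Probab. Theory Related Fields **151** 233–264.

[11] Ledoit, O. and Wolf, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. Bernoulli **24** 3791–3832.

[12] Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. Theory Probab. Appl. **25** 552–568.

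[13] Ma, Z. and Wu, Y. (2015). Volume ratio, sparsity, and minimaxity under unitarily invariant norms. IEEE Trans. Inform. Theory **61** 6939–6956.

[14] Olkin, I. and Selliah, J. B. (1977). Estimating covariances in a multivariate normal distribution. Statistical Decision Theory and Related Topics II 313–326. Academic Press, New York.

[15] Perron, F. (1992). Minimax estimators of a covariance matrix. J. Multivariate Anal. **43** 16–28.

[16] Sharma, D. and Krishnamoorthy, K. (1983). Orthogonal equivariant minimax estimators of bivariate normal covariance matrix and precision matrix. Calcutta Statist. Assoc. Bull. **32** 23–45.

[17] Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. J. Multivariate Anal. **55** 331–339.

[18] Silverstein, J. W. and Choi, S. I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. J. Multivariate Anal. **54** 295–309.

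[19] Srivastava, M. S. (2003). Singular Wishart and multivariate beta distributions. Ann. Statist. **31** 1537–1560.

[20] Takemura, A. (1984). An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population. Tsukuba J. Math. **8** 367–376.

[21] Takemura, A. and Sheena, Y. (2005). Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix. J. Multivariate Anal. **94** 271–299.

[22] Tsukuma, H. (2016). Estimation of a high-dimensional covariance matrix with the Stein loss. J. Multivariate Anal. **148** 1–17.

[23] Vershynin, R. (2018). High-Dimensional Probability. Cambridge University Press.
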